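# CONTEXTUAL BANDITS WITH CLIPPED LLM SCORES: A COUNTEREXAMPLE AND A SHORT PROOF OF THE CORRECTED REGRET BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *Contextual Bandits with LLM-Derived Priors and Adaptive Calibration* clips the reward predictions of a large language model (LLM) to linear-bandit confidence intervals. Its main theorem asserts that the resulting regret is governed by the better of the LLM and the bandit. That theorem is false as stated, so it has no proof at full strength: a noiseless two-arm instance violates it. We give a short, self-contained proof of a corrected theorem. The original selection rule incurs one extra term, which disappears if the scores are raised by their error bound before clipping. The claimed inequality then holds with smaller constants and the same probability, provided that exploration takes at most half of the horizon and a normalization holds. Examples show that neither condition can be deleted, and that no policy attains the inequality without information about the bias.

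## 1 INTRODUCTION

A recommender can consult an LLM long before it has enough feedback to fit a reward model. Anonymous (n.d.), henceforth *the source paper*, proposes to follow the LLM for an initial period and then clip its scores to confidence intervals learned online.

However, clipping corrects a low score only once that arm's interval has narrowed, and an underrated arm may never be played. This defeats Theorem 1 of the source paper. Our contributions are:

- We refute that theorem, for every choice of confidence radius.
- We prove a bound that covers both the original rule and a shifted rule. For the shifted rule, it implies the claimed inequality under two explicit conditions.
- We simplify the analysis. One chain of three inequalities handles both phases and replaces the source paper's nested cases. The confidence and potential estimates, which that paper imports, are each proved in a few lines.
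- We show that the added hypotheses cannot be deleted.

**Paper Outline:** Section 2 credits earlier work, and Section 3 fixes the model. Section 4 gives the algorithm and the results, and Section 5 concludes. Appendix A contains the counterexamples. Appendix B contains the entire proof of the regret bound and does not depend on Appendix A.

## 2 RELATED WORK

### 2.1 Contextual Bandits

Our proof follows the plan of Abbasi-Yadkori et al. (2011): optimism, a Gaussian mixture of supermartingales, and a log-determinant potential. The method of mixtures goes back to Robbins; see de la Peña et al. (2004). Summing $w^2/(1+w^2)$ against a log-determinant is standard in online regression (Cesa-Bianchi & Lugosi, 2006, Chapter 11).

The usual confidence radius depends on the regularizer, whereas the claimed bound depends on an observed minimum eigenvalue. Whitehouse et al. (2023) obtain eigenvalue-dependent radii in much greater generality by stitching and covering. Janz (2026) obtains them by regularizing at a multiple of that eigenvalue. Our Lemma 1 is a bound of this kind, obtained from one additional elementary integral. The hypercube example in Appendix A adapts a standard lower-bound construction (Lattimore & Szepesvári, 2020, Chapter 24).

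### 2.2 LLM-Based Bandits and Biased Advice

Alamdari et al. (2024) initialize bandits with LLM-generated data, and Pershin et al. (2026) use LLM predictions as weighted pseudo-observations. The idea behind our repair is older. Zhang & Bareinboim (2017) truncate optimistic indices at known upper bounds on the means, and Sharma et al. (2020) study such bounds in linear bandits.

The closest work is Cheung & Lyu (2024). Their MIN-UCB takes the minimum of two upper confidence bounds, one of which uses a known bias bound. They also prove that such knowledge is needed to benefit safely from offline data. Proposition 2(a) is an elementary instance of that obstruction, which is related to the trade-off of Lattimore (2015).

## 3 PRELIMINARIES

**Notations.** We write $\|x\|_W^2=x^\top Wx$ and use $\preceq$ for the positive semidefinite order. The point of an interval $J$ nearest to $z$ is $\operatorname{clip}(z;J)$. A variable $Z$ is $R$-subgaussian if $\mathbb E e^{uZ}\le e^{u^2R^2/2}$ for all real $u$.

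**Problem Formulation.** In round $t=1,\dots,T$, the learner sees a set $\mathcal A_t$ of at most $A_{\max}$ arms, with features $e_t(a)\in\mathbb R^d$. It then sees LLM scores $s_t(a)$, plays an arm $a_t$, and receives a reward $r_t\in[0,1]$. Let $\mu_t(a)\in[0,1]$ be the mean reward of arm $a$, and fix a maximizer $a_t^\star$ before the scores are drawn. The regret is
$$R_T=\sum_{t=1}^T\rho_t,\qquad \rho_t=\mu_t(a_t^\star)-\mu_t(a_t).$$
The exploration phase lasts $T_0<T$ rounds, and $n=T-T_0$ rounds remain.

**Reward Model.** The means are linear: $\mu_t(a)=e_t(a)^\top\theta^\star$. For $\lambda>0$, put
$$x_t=e_t(a_t),\qquad V_t=\lambda I+\sum_{j\le t}x_jx_j^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{j\le t}r_jx_j,\qquad \kappa=\lambda_{\min}(V_{T_0}).$$

## 4 METHODOLOGY

### 4.1 Shifting Before Clipping

**Algorithm 1** (Clipped LLM scores with shift $h$ and radius $\beta$). In round $t$, play an arm that maximizes
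$$\tilde s_t(a)=\begin{cases}s_t(a)+h,&t\le T_0,\\ \operatorname{clip}\big(s_t(a)+h;\,J_t(a)\big),&t>T_0,\end{cases}$$
where $J_t(a)$ is the interval with endpoints $e_t(a)^\top\hat\theta_{t-1}\pm\beta\|e_t(a)\|_{V_{t-1}^{-1}}$.

For $h=0$, this is Algorithm 2 of the source paper, in the notation of its Appendix C. The shift has no effect on the exploration phase.

### 4.2 Theoretical Analysis

We use the source paper's assumptions, except that the reward noise need not be independent.

**Assumption 1** (Linear rewards). *We have $\|e_t(a)\|_2\le L$ and $\|\theta^\star\|_2\le S$. Given everything that precedes the reward, $\varepsilon_t=r_t-\mu_t(a_t)$ is mean-zero and $R$-subgaussian. Here $L,R>0$.*

**Assumption 2** (Biased scores). *We have $s_t(a)=\mu_t(a)+b_t(a)+\xi_t(a)$ with $|b_t(a)|\le b$. Given the past and the current arms and features, $\xi_t(a)$ is $\sigma_s$-subgaussian.*

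For $\alpha,\delta_0\in(0,1)$, define
$$\Delta=b+\sigma_s\sqrt{2\log\frac{A_{\max}T}{\alpha}},\qquad \Psi=d\log\Big(1+\frac{nL^2}{d\kappa}\Big),\qquad B_T=R\sqrt{2\Big(\Psi+\log\frac1{\delta_0}\Big)}+\sqrt\lambda S.$$
The source paper claims that for $h=0$, with probability at least $1-\alpha-\delta_0$,
$$R_T\le 2\Delta T_0+4\min\big\{\Delta n,\ B_T\sqrt{2n\Psi}\big\}.\tag{1}$$

**Proposition 1** (The claim is false). *There is a deterministic two-arm instance satisfying both assumptions with the following property. For $h=0$, any $1\le T_0\le 2T/5$ and any nonnegative radii, even time-varying ones, the regret is $0.8T$. The right side of (1) is at most $0.72T+O(\sqrt T\log T)$.*

For the corrected statement, let $\bar R=\min\{R,1/2\}$ and
$$\psi(\gamma)=d\log\Big(1+\frac{TL^2}{d\gamma}\Big),\qquad \beta=2\bar R\sqrt{\psi(\kappa)+\log\frac2{\delta_0}}+\sqrt\lambda S.\tag{2}$$
This radius can be computed at time $T_0$.

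**Theorem 1** (Corrected regret bound). *Under Assumptions 1 and 2, run Algorithm 1 with radius (2) and any $h\in[0,\Delta]$. With probability at least $1-\alpha-\delta_0$,*
$$R_T\le 2\Delta T_0+\min\Big\{2\Delta n,\ (\Delta-h)n+5\max\{B_T,1\}\sqrt{\max\{n,T/2\}\,\Psi}\Big\}.\tag{3}$$
*In particular, if $h=\Delta$, $T_0\le T/2$ and $B_T\ge1$, this reads*
$$R_T\le 2\Delta T_0+\min\big\{2\Delta n,\ 5B_T\sqrt{n\Psi}\big\},$$
*which implies (1) because $5<4\sqrt2$.*

The proof is in Appendix B. The conditions on $T_0$ and $B_T$ hold for the source paper's own parameters, which are $S=\lambda=1$, $T_0=1000$ and $T\in\{2500,6500\}$.

For the original rule $h=0$, the first branch of (3) gives (1) whenever $\Delta n\le 2B_T\sqrt{2n\Psi}$. This includes the whole regime in which the LLM term attains the minimum in (1). The second branch carries the extra term $\Delta n$, and Appendix A shows that its coefficient cannot be lowered.

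**Proposition 2** (The added hypotheses are needed). *Let $\alpha+\delta_0<1/7$. In each of the following cases, (1) cannot be guaranteed with probability $1-\alpha-\delta_0$.*

*(a) The policy is arbitrary but is given no information about $b$, even if $T_0\le T/2$ and $B_T\ge1$.*

*(b) The policy is arbitrary and knows $b$, but the condition $B_T\ge1$ is deleted.*

*(c) The policy is Algorithm 1, with any shift and radius determined by the known parameters and $V_{T_0}$, but the condition $T_0\le T/2$ is deleted.*

## 5 CONCLUSION

Clipping to a valid interval moves a score toward its mean, so it preserves the LLM's error guarantee. It does not force exploration. Raising the scores by $\Delta$ makes the rule optimistic, and both branches of the regret bound then follow from the same chain of inequalities.

## LIMITATIONS

Theorem 1 replaces the source paper's statement, which is false. Recovering (1) uses a known error bound $\Delta$, the radius (2), and two side conditions. We do not claim that the thresholds $1/2$ and $1$ in those conditions are optimal. Our results do not address the source paper's experimental findings.

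## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

P. A. Alamdari, Y. Cao, and K. H. Wilson. Jump starting bandits with LLM-generated prior knowledge. In *EMNLP*, 2024.

Anonymous. Contextual bandits with LLM-derived priors and adaptive calibration. Manuscript under double-blind review, n.d.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

W. C. Cheung and L. Lyu. Online bandits with (biased) offline data: Adaptive learning under distribution mismatch. arXiv:2405.02594, 2024.

V. H. de la Peña, M. J. Klass, and T. L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 2004.

D. Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.

T. Lattimore. The Pareto regret frontier for bandits. In *NeurIPS*, 2015.

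T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

M. Pershin, I. Golovanov, P. Baltabaev, and N. Trankova. Calibration-gated LLM pseudo-observations for online contextual bandits. arXiv:2604.14961, 2026.

N. Sharma, S. Basu, K. Shanmugam, and S. Shakkottai. Bandits with mean bounds. arXiv:2002.08405, 2020.

J. Whitehouse, Z. S. Wu, and A. Ramdas. Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100, 2023.

J. Zhang and E. Bareinboim. Transfer learning in multi-armed bandits: A causal approach. In *IJCAI*, 2017.

## A CASE STUDY

**Proof of Proposition 1.** In every round, offer two arms with features $(1,0)$ and $(0,1)$ and scores $\eta$ and $0$. Let $\theta^\star=(\eta,b)$ with $\eta=0.1$ and $b=0.9$, and let there be no noise. Both assumptions hold with $L=S=1$, $\sigma_s=0$ and any fixed $R$. Thus $\Delta=b$.

Arm 1 is played throughout the exploration phase. Suppose it has been played $j\ge1$ times and arm 2 never, so that
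$$\hat\theta_j=\Big(\frac{j\eta}{j+\lambda},\,0\Big).$$
The interval of arm 2 is centered at $0$, so its clipped score is $0$. For arm 1, the score and the upper endpoint are both positive, so its clipped score is positive. By induction, arm 2 is never played, and $R_T=(b-\eta)T=0.8T$.

On the other hand, $2\Delta T_0\le0.72T$. Since $\kappa=\lambda$, we also have $B_T\sqrt{n\Psi}=O(\sqrt T\log T)$. ∎

For example, take $\lambda=R=1$, $\alpha=\delta_0=0.1$, $T=10^6$ and $T_0=10^5$. The regret is $800{,}000$ with certainty, while (1) promises less than $420{,}000$.

The faulty step is inequality (7) of the source paper. It bounds the error of the clipped score at $a_t^\star$ by the confidence width at $a_t$. In this instance the width at $a_t$ tends to zero, while the error at $a_t^\star$ stays equal to $b$. Taking $T_0=1$ and $\eta$ arbitrarily small also shows that, for $h=0$, the coefficient of $\Delta n$ in the second branch of (3) is optimal.

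**Proof of Proposition 2.** Throughout, $\sigma_s=0$ and $S=1$, so $\Delta=b$.

(a) Take the instance above with $\lambda=T_0=1$ and $T$ large. Compare it with the instance that has the same scores but $\theta^\star=(0.1,0)$. There $b=0$, so (1) demands zero regret. The policy must therefore play only arm 1 with probability greater than $6/7$. The two instances give identical observations as long as only arm 1 is played. Hence, with probability greater than $6/7$, the policy has regret $0.8T$ on the first instance and violates (1).

(b) Take $T=1$, $T_0=0$ and the same two features, with no noise. Let both scores equal $b=1/2$, and let $\theta^\star\in\{(1,0),(0,1)\}$. For one of these parameters, the regret is $1$ with probability at least $1/2$. With $R=\sqrt\lambda\to0$, the right side of (1) is $O(\sqrt\lambda\log(1/\lambda))$, which tends to zero.

(c) Let $v_0,\dots,v_k$ be the standard basis of $\mathbb R^{k+1}$, and put
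$$\theta^\star=\tfrac12v_0+\epsilon\sum_{i=1}^k\zeta_iv_i,\qquad \epsilon=\frac1{10\sqrt k},\qquad \zeta\in\{\pm1\}^k.$$
Use independent Bernoulli rewards, with $R=1/2$, $\lambda=1$, $L=2$, $T_0=2k^2$, $n=1$ and $2b=1/4+1/(kT_0)$.

During exploration, offer each of the $2k$ vectors $x=v_0\pm v_i$ exactly $k$ times against $x+v_0/2$, whose mean is larger by $1/4$. Give $x$ the bias $+b$ and its rival the bias $-b$. Then $x$ is always played, and this phase has regret $T_0/4=2\Delta T_0-1/k$. Also $\kappa=2k+1$, so $\Psi\le2/k$ and $1\le B_T=O(1)$. Thus (1) requires $\rho_T=O(k^{-1/2})$.

In the last round, offer all arms $v_0+k^{-1/2}\sum_iu_iv_i$ with $u\in\{\pm1\}^k$, each with score $1/2$. Their means lie in $[0.4,0.6]$, so Assumption 2 holds. If $F$ is the fraction of coordinates in which the chosen $u$ differs from $\zeta$, then $\rho_T=F/5$.

The algorithm's choice depends on $\zeta$ only through past rewards. Flipping $\zeta_i$ changes $2k$ Bernoulli laws. Bounding each Kullback–Leibler divergence by the $\chi^2$ divergence gives a total of at most
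$$\frac{2k(2\epsilon)^2}{1/4-\epsilon^2}\le\frac13.$$
By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}<1/2$. For uniform $\zeta$, each coordinate is therefore wrong with probability at least $1/4$. So $\mathbb EF\ge1/4$, and $F\le1$ gives $\Pr(F\ge1/8)\ge1/7$. For some $\zeta$, then, $\rho_T\ge1/40$ with probability at least $1/7$. This violates (1) for large $k$. ∎

## B THEORETICAL ANALYSIS

We use three textbook facts from probability:

- **Chernoff's bound:** a $\sigma$-subgaussian variable exceeds $\sigma\sqrt{2\log(1/p)}$ with probability at most $p$.
- **Hoeffding's lemma:** a $[0,1]$-valued variable minus its mean is $\frac12$-subgaussian. In particular, $\varepsilon_t$ is conditionally $\bar R$-subgaussian.
- **Ville's inequality:** a nonnegative supermartingale started at $1$ ever reaches $1/p$ with probability at most $p$.

We also use one determinant estimate. Let $W\succeq\gamma I$ with $\gamma>0$, and let $H$ be a sum of at most $k$ of the matrices $x_jx_j^\top$. The matrix $I+W^{-1/2}HW^{-1/2}$ has trace at most $d+kL^2/\gamma$, so the AM–GM inequality for its eigenvalues gives
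$$\log\frac{\det(W+H)}{\det W}\le d\log\Big(1+\frac{kL^2}{d\gamma}\Big).\tag{4}$$

**Lemma 1** (Valid intervals). *With probability at least $1-\delta_0$, we have $\mu_t(a)\in J_t(a)$ for all $T_0<t\le T$ and all $a\in\mathcal A_t$.*

*Proof of Lemma 1.* Put $Z_t=\bar R^{-1}\sum_{j\le t}\varepsilon_jx_j$ and $G_t=V_t-\lambda I$. For each $u\in\mathbb R^d$, subgaussianity makes $\exp(u^\top Z_t-\frac12u^\top G_tu)$ a supermartingale started at $1$.

Average it over $u\sim N(0,\gamma^{-1}I)$, where $\gamma=\psi^{-1}(y)$ and $y>0$ has density $\frac12e^{-y/2}$. By Tonelli's theorem, the average is again a supermartingale started at $1$. Completing the square shows that it equals
$$M_t=\int_0^\infty\frac{\exp\big(\frac12\|Z_t\|^2_{(G_t+\gamma I)^{-1}}\big)}{\sqrt{\det(I+G_t/\gamma)}}\cdot\frac{e^{-y/2}}2\,dy.$$

Let $T_0\le t\le T$. By (4), the determinant is at most $e^y$. For $y\ge\psi(\kappa)$ we have $\gamma I\preceq\kappa I\preceq V_t$, and hence $G_t+\gamma I\preceq2V_t$. Keeping only these $y$ gives, on every sample path,
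$$M_t\ge\tfrac12\exp\Big(\tfrac14\|Z_t\|^2_{V_t^{-1}}-\psi(\kappa)\Big).$$
By Ville's inequality, with probability at least $1-\delta_0$ we have $M_t<1/\delta_0$ for all $t$. On that event,
$$\|\hat\theta_t-\theta^\star\|_{V_t}=\|\bar RZ_t-\lambda\theta^\star\|_{V_t^{-1}}\le2\bar R\sqrt{\psi(\kappa)+\log(2/\delta_0)}+\sqrt\lambda S=\beta.$$
The lemma follows by Cauchy–Schwarz. ∎

*Proof of Theorem 1.* Consider the one-sided inequalities
$$s_t(a_t^\star)\ge\mu_t(a_t^\star)-\Delta,\qquad s_t(a)\le\mu_t(a)+\Delta\quad(a\ne a_t^\star).$$
There are at most $A_{\max}T$ of them. By Chernoff's bound, each fails with conditional probability at most $\alpha/(A_{\max}T)$. So with probability at least $1-\alpha-\delta_0$, they all hold together with the conclusion of Lemma 1. We work on this event.

**Both Phases.** The index $\tilde s_t(a)$ always lies between $\mu_t(a)$ and $s_t(a)+h$, because clipping to an interval that contains $\mu_t(a)$ moves a point toward $\mu_t(a)$ without passing it. Since $0\le h\le\Delta$, every round with $a_t\ne a_t^\star$ satisfies
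$$\mu_t(a_t^\star)-\Delta+h\ \le\ \tilde s_t(a_t^\star)\ \le\ \tilde s_t(a_t)\ \le\ \mu_t(a_t)+\Delta+h.\tag{5}$$
Hence $\rho_t\le2\Delta$ in every round. This gives the exploration term and the first branch of (3).

**Post-exploration Phase.** For $t>T_0$, put $w_t=\|x_t\|_{V_{t-1}^{-1}}$ and $q_t=\max\{0,\rho_t-(\Delta-h)\}\le1$. Both $\tilde s_t(a_t)$ and $\mu_t(a_t)$ lie in $J_t(a_t)$, so the last member of (5) may be replaced by $\mu_t(a_t)+2\beta w_t$. Thus $q_t\le2\beta w_t$.

Adding $q_t^2\le4\beta^2w_t^2$ to $q_t^2w_t^2\le w_t^2$ gives
$$\frac{q_t^2}{4\beta^2+1}\le\frac{w_t^2}{1+w_t^2}\le\log(1+w_t^2)=\log\frac{\det V_t}{\det V_{t-1}}.$$
The right side telescopes, and by (4) its sum over $t>T_0$ is at most $\Psi$. Cauchy–Schwarz yields
$$\sum_{t>T_0}\rho_t\le(\Delta-h)n+\sqrt{(4\beta^2+1)\,n\Psi}.\tag{6}$$

It remains to compare $\beta$ with $B_T$. Let $m=\max\{n,T/2\}$. Concavity of the logarithm gives $\psi(\kappa)\le(T/n)\Psi\le2(m/n)\Psi$. Using $(p+q)^2\le\frac54p^2+5q^2$ and $5\bar R^2\log2<1$, we obtain
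$$\beta^2\le5R^2\Big(\psi(\kappa)+\log\frac1{\delta_0}\Big)+5\lambda S^2+1\le\frac{5m}{n}B_T^2+1.$$
Therefore $(4\beta^2+1)n\le20mB_T^2+5n\le25m\max\{B_T,1\}^2$, and (6) gives the second branch of (3). ∎
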